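\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Lp}[2]{\big\|\,#2\,\big\|_{L_{#1}}}

\title{Minimax Rates for Locating the Pruning Point of Random Features in Multi-Class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random feature model can be pruned by ranking its $K$ features and keeping the shortest prefix, of length $k^*$, that attains the minimum risk. Omidi, Seyfe and Valaee stated a lower bound on the probability that their SEED-MAX algorithm locates $k^*$. It assumes concave risk decrements and applies beyond an unspecified sample size. We show that this bound can fail, and we repair it for general losses. For the squared loss we replace it by a finite-sample bound that needs neither concavity nor a correctly specified model. Suppose that pruning $a$ features too many costs risk $\gamma$. Our algorithm, CROSS-SCAN, locates $k^*$ to within $a$, with probability $1-\delta$, from $O(\gamma^{-1}(\sqrt{a\ell/\nu}+\ell/\nu))$ samples plus a term that does not depend on $\gamma$. Here $\nu$ is an effective number of classes, $\ell=\log(k^*/(a\delta))$ in general, and $\ell=\log(1/\delta)$ under concavity. Both rates are minimax optimal up to absolute constants. No rule that sees only the minimum empirical risks has the same guarantee: even under concavity, all such rules can need order $K^{3/2}$ samples where CROSS-SCAN needs $O(K\log^2K)$.
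\end{abstract}

\section{Introduction}

Weighted sums of random kitchen sinks (W-RKS) \cite{RR} draw many features at random and train only a linear read-out. The features are drawn without looking at the labels, so many of them can often be discarded after training.

Omidi, Seyfe and Valaee \cite{OSV} treat this pruning step as selection among nested models. They rank the $K$ features and look for the smallest index $k^*$ at which the risk reaches its minimum. Their SEED-MAX algorithm maximizes second differences of empirical risks over a grid of $s$ segments, which it refines $t$ times. Their Theorem~2 assumes Glivenko--Cantelli loss classes and concave risk decrements. It asserts that the final segment contains $k^*$ with probability at least $1-24(s-2)t\delta$, once the sample size $N$ exceeds some $N_0$. No bound on $N_0$ is given.

The closest earlier method is the nested empirical risk test of Hajiani and Seyfe \cite{HS}, whose general analysis also starts at an unspecified sample size. Chambaz \cite{Cham} studies error exponents of order estimators as $N\to\infty$. Oracle inequalities for nested classes, such as Bartlett's \cite{Bar}, are non-asymptotic. However, they certify a model only up to its estimation error, which is of order $k/N$ for $k$ features. They therefore resolve a risk gap $\gamma$ when $N$ is of order $k^*/\gamma$.

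Testing gives better results when the model is correct and the noise is Gaussian \cite{And,Baraud,IS}. A least-squares fit to class labels has neither property. Without them, the fitted weights can have a bias of order $K/N$. Chang, Kuchibhotla and Rinaldo \cite{CKR} correct this bias for $K=o(N^{2/3})$, up to logarithms. Higher-order influence functions \cite{LMNR} and online gradient descent \cite{ABG} allow nearly linear dimension. These three works give normal approximations for scalar functionals, and do not address the location of $k^*$.

This leaves a basic question. How many samples are necessary and sufficient to locate $k^*$ at a given resolution and confidence, and how do concavity and the number of classes affect the answer? Our contributions are the following.

\begin{itemize}
\item We give an example that satisfies the hypotheses of \cite[Theorem 2]{OSV} and on which SEED-MAX fails with probability tending to one. Under the same hypotheses, a bisection narrows $k^*$ down to two adjacent values (Propositions \ref{prop:counter} and \ref{prop:bisect}).
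\item For the squared loss we prove a finite-sample localization bound that holds for every risk profile (Theorem \ref{thm:main}). Suppose that the residuals are bounded, the leverage is $O(K)$, and the last useful feature lowers the risk by $\gamma$. Then exact recovery takes $O(K\log^2(K/\delta)+\gamma^{-1}\log(k^*/\delta))$ samples. The dimension is added to $1/\gamma$ instead of multiplying it.
\item We prove that the $\gamma$-dependent term is optimal in the resolution, the confidence, the number of features and the effective number of classes (Theorem \ref{thm:minimax}). Its only gain from concavity is that $\log(K/(a\delta))$ becomes $\log(1/\delta)$.
\item We prove that every rule based on the minimum empirical risks alone can need polynomially more samples (Theorem \ref{thm:risks}). This includes all deterministic penalties.
\end{itemize}

Section \ref{sec:rks} describes the model. Section \ref{sec:nested} defines the selection problem and examines the bound of \cite{OSV}. The algorithm is given in Section \ref{sec:alg} and analyzed in Section \ref{sec:theory}. Section \ref{sec:limits} concerns rules based on empirical risks, and Section \ref{sec:concl} concludes. The three theorems are proved in the appendices.

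\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, and $(k,l]$ for the integers $k+1,\dots,l$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. For a matrix $A$, its transpose is $A^\top$, its pseudo-inverse is $A^+$, and $A_I$ consists of its rows with index in $I$. We put $\|X\|_{L_q}=(\E|X|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

\section{Weighted Sums of Random Kitchen Sinks}\label{sec:rks}

The data are $N$ independent copies of a pair $(x,y)$ with law $P$, where $y\in\R^J$. In classification, $y$ is the one-hot code of one of $J$ classes. We condition on the sampled features and list them in ranked order as $\phi=(\phi_1(x),\dots,\phi_K(x))^\top$. As in the proof in \cite{OSV}, the ranking is regarded as fixed. It may, for example, be computed from a separate part of the data. Propositions \ref{prop:counter} and \ref{prop:bisect} do not need this convention.

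Let $\G_k=\{\sum_{i\le k}w_i\phi_i:w_i\in\R^J\}$. Write $R[g]$ and $\hat R[g]$ for the risk and the empirical risk, and put
\[
R_k=\inf_{g\in\G_k}R[g],\qquad \hat R_k=\inf_{g\in\G_k}\hat R[g],\qquad R^*=R_K .
\]
Except in the two propositions just mentioned, the loss is $\|y-g(x)\|^2$. Let $g^*$ minimize the risk over $\G_K$, and put $\epsilon=y-g^*(x)$ and $\Sigma=\E\phi\phi^\top$. Then
\begin{equation}\label{eq:pyth}
\E\phi\epsilon^\top=0,\qquad R[g]-R^*=\E\|g(x)-g^*(x)\|^2\quad(g\in\G_K).
\end{equation}
We do not assume that $\E[\epsilon\mid x]=0$, and $\Sigma$ may be singular.

Over an unbounded linear family, the squared loss is in general not Glivenko--Cantelli. We use moment conditions instead.

\begin{definition}[Regular Distribution]\label{def:reg}
Let $\sigma>0$, $\nu\ge1$, $L\ge1$ and $p\ge2$. The law $P$ is $(\sigma,\nu,L)$-regular of order $p$ if
\begin{align}
&\E\|y\|^2\le\sigma^2,\qquad \E\big[\|\epsilon\|^2\phi\phi^\top\big]\preceq\sigma^2\Sigma,\label{eq:A1}\\
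&\E\langle g(x),\epsilon\rangle^2\le\frac{\sigma^2}{\nu}\,\E\|g(x)\|^2\quad\text{for all }g\in\G_K,\label{eq:A2}\\
&\Lp{p}{\max\{1,\|\epsilon\|^2/\sigma^2\}\;\phi^\top\Sigma^+\phi}\le L.\label{eq:A3}
\end{align}
\end{definition}

Condition \eqref{eq:A2} with $\nu=1$ follows from \eqref{eq:A1}. Hence every distribution with bounded features and labels is regular of all orders. It suffices to let $\sigma$ bound $\|y\|$ and $\|\epsilon\|$, and to let $L$ bound the leverage $\phi^\top\Sigma^+\phi$. The mean of the leverage is at most $K$.

We call $\nu$ the effective number of classes. For instance, suppose that $y$ is one-hot, $\E[y\mid x]\in\G_K$, and no class has conditional probability above $\pi$. Then one may take $\sigma^2=2$ and $\nu=2/\pi$.

\section{Feature Selection over Sequentially Nested Models}\label{sec:nested}

The families $\G_k$ are nested, so $R_k$ and $\hat R_k$ are non-increasing in $k$.

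\begin{definition}[Pruning Point and Gaps]
The pruning point is $k^*=\min\{k\in[K]:R_k=R^*\}$. The decrements are $\Delta R_k=R_k-R_{k+1}$ for $k<k^*$. They are concave if $\Delta R_{k-1}+\Delta R_{k+1}\le2\Delta R_k$ for $2\le k\le k^*-2$. The gap at resolution $a$ is $\gamma_a=R_{k^*-a}-R^*$ if $a<k^*$, and $\gamma_a=\infty$ otherwise.
\end{definition}

An estimate $\hat k$ locates $k^*$ at resolution $a$ if $|\hat k-k^*|<a$. Resolution $1$ means exact recovery. We first explain why a new algorithm is needed.

\begin{proposition}[Inconsistency of SEED-MAX]\label{prop:counter}
There is a problem with Glivenko--Cantelli loss classes and strictly midpoint concave decrements\footnote{The condition in \cite{OSV} is $\Delta R_i+\Delta R_j<2\Delta R_{\lfloor(i+j)/2\rfloor}$. We read it for $i\ne j$, since no sequence satisfies it for $i=j$.} on which, for $s=10$ and every depth $t\ge1$, the interval returned by SEED-MAX contains $k^*$ with probability tending to zero.
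\end{proposition}

\begin{proof}
Take $K=101$, $y\equiv1$, $\phi_k=\mathbf 1\{x=k\}$ and the loss $\min\{(g(x)-y)^2,1\}$. Let $x\in[52]$ have probabilities $\pi_k$ proportional to $1-10^{-6}k^2$. The loss is bounded and the sample space is finite, so the Glivenko--Cantelli property holds. We have $R_k=\sum_{j>k}\pi_j$ and $k^*=52$. The decrements $\pi_{k+1}$ are strictly decreasing and strictly concave, which gives the midpoint condition.

The ridge weight of $\phi_k$ is $N_k/(N_k+\lambda)$, where $N_k$ counts the samples equal to $k$. With probability tending to one, the ranking by weights therefore starts with $1,\dots,52$. The empirical risks of the ridge fits converge to the $R_k$.

The first grid is $1,11,\dots,101$. Up to a common factor, the risk decrements over its segments are within $0.03$ of $10,10,10,10,10,1,0,0,0,0$. The second difference exceeds $8$ at the grid point $51$ and is below $2$ at the others. So the first layer returns $(41,51]$ with probability tending to one. Later layers stay in this interval.
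\end{proof}

The gap in \cite{OSV} lies in its Proposition~2. There, a lemma on unit-step differences is applied to a coarse grid, although the segment containing $k^*$ carries only a partial decrement. A different rule works under the same hypotheses. Let
\[
\tilde k=\min\Big\{k:\hat R_k-\hat R_K\le\frac{\hat R_1-\hat R_K}{2K^2}\Big\}.
\]
By monotonicity, bisection finds $\tilde k$ with at most $\lceil\log_2K\rceil+2$ fits.

\begin{proposition}[General Losses]\label{prop:bisect}
Consider any loss and any ranking, possibly computed from the same data. Suppose that $k^*\ge2$ and that the decrements are concave. On the event
\[
\sup_{g\in\G_K}|\hat R[g]-R[g]|\le(R_1-R^*)/(8K^2),
\]
we have $k^*\in\{\tilde k,\tilde k+1\}$. If the decrements remain concave when the value $0$ is appended, then $\tilde k=k^*$ on this event. Under the Glivenko--Cantelli condition, the probability of the event tends to one.
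\end{proposition}

\begin{proof}
Put $\theta=(R_1-R^*)/K^2$. The largest decrement is at least $K\theta$. Interpolating between it and the last, nonnegative, term of the concave sequence gives $\gamma_2\ge\theta$. With $0$ appended, it gives $\gamma_1\ge\theta$.

On the event, $|\hat R_k-R_k|\le\theta/8$ for all $k$, and the threshold defining $\tilde k$ lies in $[\theta/4,5\theta/8]$. The difference $\hat R_k-\hat R_K$ is at most $\theta/4$ at $k=k^*$. It is at least $3\theta/4$ whenever $R_k-R^*\ge\theta$. This proves the first two claims. The last one holds because $\G_K$ does not depend on the ranking and there are finitely many rankings.
\end{proof}

This repair is elementary, and it still relies on concavity and on uniform convergence. The next algorithm needs neither.

\section{Cross-Fitted Block Energy Scan}\label{sec:alg}

The algorithm works with weights rather than with empirical risks. It first whitens the features by a triangular map, which preserves the nesting. It then computes two independent and nearly unbiased estimates of the weight matrix. Their inner product over a block of rows estimates the squared norm of that block, so no unknown noise level has to be subtracted. Finally, it returns the first index to the right of which no block is significant. Define
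\begin{equation}\label{eq:tau}
\Psi(b,q)=\sqrt{\frac{bq}{\nu}}+\frac q\nu,\qquad \tau(b,q)=C_0\frac{\sigma^2}{N}\Psi(b,q),\qquad q_j=\log\frac{4j^3}{\delta},
\end{equation}
where $C_0$ is the absolute constant of Proposition \ref{prop:block}. Note that $\Psi$ increases in both arguments and that $\Psi(\lambda b,\lambda q)=\lambda\Psi(b,q)$.

\medskip
\noindent\textbf{Algorithm 1 (CROSS-SCAN).} The inputs are the data, the ranked features, a resolution $a$, and $\delta,\sigma,\nu$.
\begin{enumerate}
\item Take three disjoint parts $\D_0,\D_1,\D_2$ of the data, each of size $\lfloor N/3\rfloor$.
\item Apply Gram--Schmidt to $\phi_1,\dots,\phi_K$, in this order, with the empirical inner product of $\D_0$. Call the result $\psi=(\psi_1,\dots,\psi_K)^\top$. Set $\psi_k=0$ whenever the residual has empirical norm zero.
\item Let $m=\lceil\log_2N\rceil$. Take disjoint batches $\mathcal B_1,\dots,\mathcal B_m$ from $\D_1$, of sizes
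$n_t=\lfloor\frac N6(2^{t-m-1}+\frac1m)\rfloor$. These sum to at most $N/3$. Starting from $\Theta_0=0\in\R^{K\times J}$, compute
\[
\Theta_t=\Theta_{t-1}+\frac1{n_t}\sum_{(x,y)\in\mathcal B_t}\psi(x)\big(y-\Theta_{t-1}^\top\psi(x)\big)^\top .
\]
Set $\hat\Theta=\Theta_m$. Obtain $\hat\Theta'$ from $\D_2$ in the same way.
\item For an interval $I$, put $S(I)=\langle\hat\Theta_I,\hat\Theta'_I\rangle$. Rows beyond $K$ count as zero.
\item Let $\bar K=a\lceil K/a\rceil$. Accept $k\in\{a,2a,\dots,\bar K\}$ if
\[
S\big((k+ia,k+ja]\big)\le\tau\big((j-i)a,q_j\big)\quad\text{for all integers }0\le i<j\le(\bar K-k)/a .
\]
Return the smallest accepted index $\hat k$. The index $\bar K$ is always accepted.
\end{enumerate}

The level $q_j$ depends on the distance from the candidate $k$, and not on $K$. This lets a single rule attain the optimal rate both with and without concavity.

Several ingredients are borrowed. Using an independent Gram matrix and correcting its error with fresh observations is the idea behind the empirical higher-order estimators of \cite{LMNR}. Geometrically growing batches appear in \cite{FGKS}. Products of independent estimates are a standard way to estimate quadratic functionals; see for example \cite{KV}. Choosing the smallest accepted model follows Lepski \cite{Lep} and Spokoiny and Willrich \cite{SW}.

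\section{Theoretical Analysis of CROSS-SCAN}\label{sec:theory}

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2$ with the following property. Let $\delta\in(0,1/4]$, $a\in[K]$, $N\ge3$ and $p=3\log(2KN/\delta)$. Suppose that $P$ is $(\sigma,\nu,L)$-regular of order $p$ and that
\begin{equation}\label{eq:burn}
N\ge C_1\nu Lp\log N .
\end{equation}
Put $\bar k=a\lceil k^*/a\rceil$. With probability at least $1-\delta$, the output of CROSS-SCAN satisfies $\hat k\le\bar k$, and every multiple $l$ of $a$ with $\hat k\le l<\bar k$ satisfies
\begin{equation}\label{eq:profile}
R_l-R^*\le C_2\frac{\sigma^2}{N}\Psi\Big(\bar k-l,\ \log\frac{\bar k-\hat k}{a\delta}\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:loc}
\PP\big[\,|\hat k-k^*|<a\,\big]\ge1-\delta
\end{equation}
holds when $k^*\le a$. It also holds when $k^*>a$ and one of the following is true:
\begin{enumerate}
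\item[(i)] $N\gamma_a>2C_2\sigma^2\,\Psi\big(a,\log\frac{k^*}{a\delta}\big)$;
\item[(ii)] the decrements are concave or non-increasing, and $N\gamma_a>6C_2\sigma^2\,\Psi\big(a,\log\frac1\delta\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The algorithm is not told $k^*$, the gaps, or whether the decrements are concave. The sample size does not involve $J$ or the condition number of $\Sigma$. If a bound $K'\ge k^*$ is available, one may run the algorithm on the first $K'$ features, and then only their leverage enters \eqref{eq:burn}.

We now show that (i) and (ii) cannot be improved. As in the synthetic experiment of \cite{OSV}, let the features be the coordinates of $x\in[-1,1]^K$. Let $\mathcal P$ be the set of laws with one-hot labels in $\R^J$ such that
\[
\phi^\top\Sigma^+\phi\le4K\ \text{ and }\ \|\epsilon\|\le2\ \text{ almost surely},\qquad \text{\eqref{eq:A2} holds with }\sigma=2,\qquad\gamma_a\ge\gamma .
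\]
Let $\mathcal P_{\rm con}$ consist of the laws in $\mathcal P$ with concave decrements. For either class, let $N^*$ be the least sample size at which some estimator satisfies \eqref{eq:loc} for every law in the class.

\begin{theorem}\label{thm:minimax}
Let $J\ge2$, $1\le\nu\le J$, $1\le a\le K/4$, $0<\gamma\le1/(16\nu)$ and $0<\delta\le1/4$. Put $N_{\rm b}=\nu K\log^2(\nu K/\delta)$. Then
\begin{align*}
c\Big[K+\frac1\gamma\Psi\Big(a,\log\frac K{a\delta}\Big)\Big]&\le N^*(\mathcal P)\le C\Big[N_{\rm b}+\frac1\gamma\Psi\Big(a,\log\frac K{a\delta}\Big)\Big],\\
c\Big[\min\Big\{K,\frac a{\nu\gamma}\Big\}+\frac1\gamma\Psi\Big(a,\log\frac1\delta\Big)\Big]&\le N^*(\mathcal P_{\rm con})\le C\Big[N_{\rm b}+\frac1\gamma\Psi\Big(a,\log\frac1\delta\Big)\Big].
\end{align*}
CROSS-SCAN attains both upper bounds.
\end{theorem}
\begin{proof}
See Appendix \ref{app:minimax}.
\end{proof}

Thus $N^*$ is determined up to an absolute constant as soon as $\gamma$ is small enough for the $\Psi$-term to exceed $N_{\rm b}$. In that range, at a fixed gap, a larger effective number of classes makes localization easier. For $\nu=1$, the two bounds on $N^*(\mathcal P)$ differ by at most a factor $C\log^2(K/\delta)$ over the whole range of the theorem.

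\section{Limits of Selection via Empirical Risks}\label{sec:limits}

One might hope to match Theorem \ref{thm:main} with a better penalty, or with a better way of finding the elbow of the empirical risk curve. This is impossible, even if the whole curve is observed.

\begin{theorem}\label{thm:risks}
There are absolute constants $c_0>0$ and $K_0$ with the following property. Let $K\ge K_0$, $J\ge2$, $a=\nu=1$, $K^{-2}\le\gamma\le1/(32K)$ and $1\le N\le c_0K/\sqrt\gamma$. Let $\hat k$ be a possibly randomized estimator that depends on the data only through $(\hat R_1,\dots,\hat R_K)$. Then $\PP[\hat k\ne k^*]\ge1/3$ for some law in $\mathcal P_{\rm con}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:risks}.
\end{proof}

For a given ranking and least-squares fits, the theorem covers SEED-MAX with any $s$ and $t$. It also covers AIC, BIC, all other deterministic penalties, and tests of successive differences against deterministic thresholds. At $\gamma=1/(32K)$ and $\delta=1/4$, all these rules need at least $cK^{3/2}$ samples, whereas CROSS-SCAN needs $CK\log^2K$. The proof uses the $K/N$ bias of least squares described in \cite{CKR} to cancel the contribution of the last useful feature.

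\section{Conclusion}\label{sec:concl}

We have given a finite-sample lower bound on the probability of locating the pruning point, with no shape assumption on the risks. Its gap-dependent term is minimax optimal with and without concavity, and the minimum empirical risks do not carry enough information to match the full guarantee.

The sharp results concern the squared loss, a ranking independent of the selection data, and known values of $\sigma$ and $\nu$. We have not determined the gap-free term exactly: for the class $\mathcal P$ it lies between $K$ and $\nu K\log^2(\nu K/\delta)$. The constants have not been optimized, and we report no experiments.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Lemmas \ref{lem:gram}--\ref{lem:refine} control the estimated weights. Proposition \ref{prop:block} controls the block statistics, and Lemma \ref{lem:growth} handles the shape conditions. Throughout, $v=\sigma/\sqrt\nu$, and $C_1$ is taken large enough.

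\begin{lemma}\label{lem:gram}
Let $w_1,\dots,w_n$ be independent copies of a Euclidean random vector $w$ with $\|\E ww^\top\|\le1$ and $\Lp{p}{\|w\|^2}\le L'$. Suppose that $p\ge\max\{2,\log n\}$ and $n\ge pL'$. Then
\[
\Lp{p}{\|\tfrac1n\textstyle\sum_iw_iw_i^\top-\E ww^\top\|}\le C\sqrt{pL'/n}.
\]
\end{lemma}
\begin{proof}
This is Rudelson's argument \cite{Rud}. His inequality (see also \cite{RV}) states that, for fixed vectors $w_i\in\R^d$ and independent uniform signs $\varepsilon_i$,
\[
\Lp{p}{\|\textstyle\sum_i\varepsilon_iw_iw_i^\top\|}\le C\sqrt{p+\log d}\,\max_i\|w_i\|\,\|\textstyle\sum_iw_iw_i^\top\|^{1/2}.
\]
Passing to the span of the vectors, we may assume $d\le n$. Let $D<\infty$ be the quantity to be bounded. We have $\Lp{p}{\max_i\|w_i\|^2}\le n^{1/p}L'\le eL'$. Symmetrization and Cauchy--Schwarz therefore give $D\le C\sqrt{pL'/n}\sqrt{1+D}$. The claim follows because $pL'\le n$.
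\end{proof}

Let $\Pi$ be the diagonal projection onto the coordinates that are not set to zero in Step 2. Let $\Gamma=\E[\psi\psi^\top\mid\D_0]$.

\begin{lemma}\label{lem:white}
With probability at least $1-\delta/8$ over $\D_0$, the following hold.
\begin{enumerate}
\item[(a)] $\frac34\Pi\preceq\Gamma\preceq\frac32\Pi$, and $\|\psi\|^2\le\frac32\phi^\top\Sigma^+\phi$ almost surely.
\item[(b)] $g^*=\Theta^{*\top}\psi$ almost surely, for a matrix $\Theta^*=\Pi\Theta^*$ whose rows beyond $k^*$ vanish.
\item[(c)] $\|\Theta^*\|_F\le2\sigma$, and $R_l-R^*\le\frac32\|\Theta^*_{(l,K]}\|_F^2$ for every $l\in[K]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat\Sigma$ be the empirical second moment matrix of $\phi$ on $\D_0$. The vector $\phi$ lies in the range of $\Sigma$ almost surely. Apply Lemma \ref{lem:gram} to $(\Sigma^+)^{1/2}\phi$, and use Markov's inequality and \eqref{eq:burn}. Outside an event of probability $e^{-p}\le\delta/8$, we obtain $\frac23\Sigma\preceq\hat\Sigma\preceq\frac43\Sigma$.

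Write $\psi=A\phi$. Then $A\hat\Sigma A^\top=\Pi$ and $A\Sigma A^\top=\Gamma$, which gives the bounds on $\Gamma$. The bound on $\|\psi\|$ follows from $\|A\Sigma^{1/2}\|^2=\|\Gamma\|$.

A combination of features with empirical norm zero now vanishes almost surely. Hence $\psi_1,\dots,\psi_k$ and $\phi_1,\dots,\phi_k$ have the same span in $L_2(P)$ for each $k$. Since $g^*\in\G_{k^*}$ almost surely by \eqref{eq:pyth}, (b) follows.

For (c), note that $\frac34\|\Theta^*\|_F^2\le\E\|g^*\|^2\le\E\|y\|^2$. Finally, apply \eqref{eq:pyth} to the function obtained by setting the rows of $\Theta^*$ beyond $l$ to zero.
\end{proof}

From now on we condition on a part $\D_0$ with these properties.

\begin{lemma}\label{lem:batch}
Consider a fresh batch of size $n$, where $\nu Lp\le n\le N$. Let $Z$ be a random $K\times J$ matrix independent of the batch, and suppose that
\[
\mu(Z):=\sqrt L\sup_{\|u\|=1}\Lp{p}{\|Z^\top u\|}<\infty .
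\]
Put $r_i=\epsilon_i-Z^\top\psi_i$ and $\Xi=\frac1n\sum_i\psi_ir_i^\top+\Gamma Z$. For $2\le q\le p$ and fixed matrices $B,U$ of compatible sizes,
\begin{align}
\Lp{q}{\|B\Xi\|_F}&\le\frac C{\sqrt n}\Big[(\sigma+\mu(Z))\|B\|_F+(v+\mu(Z))\sqrt q\,\|B\|\Big],\label{eq:b1}\\
\Lp{q}{\langle U,\Xi\rangle}&\le C(v+\mu(Z))\sqrt{q/n}\,\|U\|_F .\label{eq:b2}
\end{align}
\end{lemma}
\begin{proof}
Write $\mu=\mu(Z)$ and $\hat\Gamma=\frac1n\sum_i\psi_i\psi_i^\top$. Define
\[
V_1^2=\Big\|\frac1n\sum_i\|r_i\|^2\psi_i\psi_i^\top\Big\|,\qquad V_2^2=\sup_{\|U\|_F=1}\frac1n\sum_i\langle U,\psi_ir_i^\top\rangle^2 .
\]
Let $V_1^0,V_2^0$ be the same quantities with $\epsilon_i$ in place of $r_i$. The triangle inequality gives $V_1\le V_1^0+W$ and $V_2\le V_2^0+W$, where $W=\|\hat\Gamma\|^{1/2}\max_i\|Z^\top\psi_i\|$.

By Definition \ref{def:reg} and Lemma \ref{lem:white}(a), Lemma \ref{lem:gram} applies to the three vectors
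\[
\sqrt{2/3}\,\psi,\qquad\sqrt{2/3}\,\psi\|\epsilon\|/\sigma,\qquad\sqrt{2/3}\,\mathrm{vec}(\psi\epsilon^\top)/v,
\]
with $L'=L$, $L$ and $\nu L$ respectively. Hence $\Lp{p}{\|\hat\Gamma\|}\le C$, $\|V_1^0\|_{L_p}\le C\sigma$ and $\|V_2^0\|_{L_p}\le Cv$.

To bound $W$, condition on the batch and integrate over $Z$ first. This gives
\[
\E\big[\max_i\|Z^\top\psi_i\|^p\,\big|\,\text{batch}\big]\le n(\mu/\sqrt L)^p\max_i\|\psi_i\|^p .
\]
Since $n^{1/p}\le e$, Cauchy--Schwarz yields
\[
\|W\|_{L_p}\le\frac{e\mu}{\sqrt L}\,\Lp{p}{\|\hat\Gamma\|}^{1/2}\,\Lp{p}{\max_i\|\psi_i\|^2}^{1/2}\le C\mu .
\]
We conclude that
\begin{equation}\label{eq:V}
\|V_1\|_{L_p}\le C(\sigma+\mu),\qquad\|V_2\|_{L_p}\le C(v+\mu).
\end{equation}

Given $Z$, the matrices $\psi_ir_i^\top$ are independent, and their mean is $-\Gamma Z$ by \eqref{eq:pyth}. By Gaussian symmetrization we may replace $\Xi$ in \eqref{eq:b1} and \eqref{eq:b2}, at the cost of a factor $\sqrt{2\pi}$, by $\tilde\Xi=\frac1n\sum_i\xi_i\psi_ir_i^\top$. Here the $\xi_i$ are independent standard normal variables.

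Condition on $Z$ and the batch. Then $\langle U,\tilde\Xi\rangle$ is centered normal with variance at most $V_2^2\|U\|_F^2/n$. Also $\E_\xi\|B\tilde\Xi\|_F^2\le V_1^2\|B\|_F^2/n$, and the map $\xi\mapsto\|B\tilde\Xi\|_F$ is $(V_2\|B\|/\sqrt n)$-Lipschitz. By Gaussian concentration, its conditional $L_q$ norm is at most $(V_1\|B\|_F+C\sqrt qV_2\|B\|)/\sqrt n$. Integrating and using \eqref{eq:V} proves both bounds.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $Z=\hat\Theta-\Theta^*$. For $2\le q\le p$, every fixed matrix $U$ and every interval $I$,
\[
\Lp{q}{\langle U,Z\rangle}\le Cv\sqrt{q/N}\,\|U\|_F,\qquad\Lp{q}{\|Z_I\|_F}\le C\,\frac{\sigma\sqrt{|I|}+v\sqrt q}{\sqrt N}.
\]
\end{lemma}
\begin{proof}
Put $Z_t=\Theta_t-\Theta^*$ and $H=\Pi-\Gamma$, so that $\|H\|\le1/2$. We have $\Pi Z_t=Z_t$ for all $t$. Step 3 therefore reads
\begin{equation}\label{eq:rec}
Z_t=HZ_{t-1}+\Xi_t,
\end{equation}
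where $\Xi_t$ is the matrix of Lemma \ref{lem:batch} built from $\mathcal B_t$ and $Z_{t-1}$. Since $m\le3\log N$, condition \eqref{eq:burn} gives
\[
n_t\ge\frac N{12m}\ge\frac{C_1\nu Lp}{36},\qquad n_t\ge\frac N{24}2^{t-m}.
\]

Let $\mu_t=\mu(Z_t)$. Apply \eqref{eq:b1} with $B=u^\top$ and $q=p$. For $C_1$ large,
\[
\mu_t\le\tfrac12\mu_{t-1}+C\sqrt{Lp/n_t}\,(\sigma+\mu_{t-1})\le\tfrac35\mu_{t-1}+\tfrac1{10}v .
\]
Hence $\mu_t\le(3/5)^t\mu_0+v/4$. Moreover, $\mu_0\le2\sigma\sqrt L\le2v\sqrt N\le2v\,2^{m/2}$. Since $3\sqrt2/5<1$, for $w\in\{\sigma,v\}$ we obtain
\begin{equation}\label{eq:sum}
\sum_{t=1}^m2^{t-m}\frac{w+\mu_{t-1}}{\sqrt{n_t}}\le\frac C{\sqrt N}\sum_{t=1}^m2^{(t-m)/2}\big(w+(3/5)^{t-1}\mu_0\big)\le\frac{Cw}{\sqrt N}.
\end{equation}

Unrolling \eqref{eq:rec} gives $Z=H^mZ_0+\sum_tH^{m-t}\Xi_t$. The first term has Frobenius norm at most $2\sigma/N\le2v/\sqrt N$. For the first claim, apply \eqref{eq:b2} to $H^{m-t}U$. For the second, apply \eqref{eq:b1} to $B=(H^{m-t})_I$, which satisfies $\|B\|\le2^{t-m}$ and $\|B\|_F\le2^{t-m}\sqrt{|I|}$. In both cases, sum over $t$ using \eqref{eq:sum}.
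\end{proof}

\begin{proposition}\label{prop:block}
There is an absolute constant $C_0$ in \eqref{eq:tau} such that, for every interval $I$ and $2\le q\le p$,
\begin{equation}\label{eq:block}
\big|S(I)-\|\Theta_I^*\|_F^2\big|\le\tfrac12\|\Theta_I^*\|_F^2+\tau(|I|,q)
\end{equation}
with probability at least $1-e^{-q}$.
\end{proposition}
\begin{proof}
Let $Z'=\hat\Theta'-\Theta^*$, which is an independent copy of $Z$. Then
\[
S(I)-\|\Theta_I^*\|_F^2=\langle\Theta_I^*,Z_I\rangle+\langle\Theta_I^*,Z'_I\rangle+\langle Z_I,Z'_I\rangle .
\]
Apply the first bound of Lemma \ref{lem:refine} to each term, conditioning on $Z'$ in the last one. Then apply the second bound to $Z'_I$. The $L_q$ norm of the sum is at most
\[
Cv\sqrt{q/N}\,\|\Theta_I^*\|_F+C\sigma^2\Psi(|I|,q)/N .
\]
By Markov's inequality, the absolute value of the sum exceeds $e$ times this bound with probability at most $e^{-q}$. To finish, use $xy\le(x^2+y^2)/2$ and $v^2q\le\sigma^2\Psi(|I|,q)$.
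\end{proof}

\begin{lemma}\label{lem:growth}
If the decrements are concave or non-increasing, then $\gamma_b\ge b\gamma_a/(3a)$ for $a\le b<k^*$.
\end{lemma}
\begin{proof}
The gap $\gamma_b$ is the sum of the last $b$ decrements. If they are non-increasing, then $\gamma_b/b\ge\gamma_a/a$.

Suppose they are concave, and let $M$ be the largest of the last $b$. Then $\gamma_a\le aM$. These $b$ terms lie above the piecewise linear sequence that falls from the peak $M$ to zero at each end other than the peak. Hence $\gamma_b\ge M(b-1)/2$. Also $\gamma_b\ge M$, so $\gamma_b\ge Mb/3$.
\end{proof}

We can now prove the theorem. For $0\le i<j\le K$, consider the blocks
\[
(\bar k+ia,\bar k+ja]\qquad\text{and}\qquad(\bar k-(i+1)a,\bar k],
\]
keeping those that lie in $(0,\bar K]$. Require \eqref{eq:block} for each of them with $q=q_j$, noting that $2\le q_j\le p$. Together with Lemma \ref{lem:white}, the total probability of failure is at most
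\[
\frac\delta8+2\sum_{j\ge1}j\,\frac{\delta}{4j^3}=\Big(\frac18+\frac{\pi^2}{12}\Big)\delta<\delta .
\]
Assume that no failure occurs.

Blocks of the first kind have $\Theta_I^*=0$. So $\bar k$ is accepted, and $\hat k\le\bar k$. Suppose that $\hat k=\bar k-ja$ with $j\ge1$, and let $l\in[\hat k,\bar k)$ be a multiple of $a$. The block $I=(l,\bar k]$ is of the second kind. It was tested at level $q_j$ when $\hat k$ was accepted. Therefore
\[
\tfrac12\|\Theta_I^*\|_F^2-\tau(|I|,q_j)\le S(I)\le\tau(|I|,q_j).
\]
Lemma \ref{lem:white} now gives $R_l-R^*\le6\tau(\bar k-l,q_j)$. Since $q_j\le3\log(j/\delta)$, this is \eqref{eq:profile} with $C_2=18C_0$.

We have $\hat k\le\bar k<k^*+a$, so for \eqref{eq:loc} it remains to exclude $\hat k\le k^*-a$. This is impossible if $k^*\le a$. Otherwise, suppose that it holds.

In case (i), take for $l$ the largest multiple of $a$ not exceeding $k^*-a$. Then $l\ge\hat k$, $\bar k-l\le2a$ and $\bar k-\hat k<k^*$. Thus \eqref{eq:profile} gives $N\gamma_a\le2C_2\sigma^2\Psi(a,\log(k^*/(a\delta)))$, a contradiction.

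In case (ii), take $l=\hat k$ and put $b=k^*-\hat k\ge a$. Then $ja\le2b$, so $\gamma_b\ge j\gamma_a/6$ by Lemma \ref{lem:growth}. Since $\log(j/\delta)\le j\log(1/\delta)$, \eqref{eq:profile} gives
\[
Nj\gamma_a/6\le C_2\sigma^2\Psi\big(ja,j\log(1/\delta)\big)=jC_2\sigma^2\Psi\big(a,\log(1/\delta)\big).
\]
This is again a contradiction. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Every law in $\mathcal P$ is $(2,\nu,4K)$-regular of all orders, and \eqref{eq:burn} holds for all $N\ge CN_{\rm b}$. The upper bounds therefore follow from Theorem \ref{thm:main}. The lower bounds follow from the two lemmas below, which use a common label model.

Put $J'=\lceil\nu/4\rceil$, so that $J'\le\nu$ and $2J'\le J$. We use $2J'$ of the classes, indexed by $(u,z)\in[J']\times\{\pm1\}$, with
\begin{equation}\label{eq:labels}
\PP[(u,z)\mid x]=\frac{1+zf_u(x)}{2J'},\qquad|f_u|\le1 .
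\end{equation}
We always take $\phi_1=1$ and $f_u=\sum_{k\ge2}b_{uk}\chi_k$, where the $\chi_k$ are the features orthonormalized in order in $L_2(P)$. Then $g^*=\E[y\mid x]$ and $\|\epsilon\|\le\sqrt2$. Also $\E[\epsilon\epsilon^\top\mid x]\preceq I/J'\preceq(4/\nu)I$, so \eqref{eq:A2} holds with $\sigma=2$. Feature $k\ge2$ lowers the risk by
\begin{equation}\label{eq:drop}
R_{k-1}-R_k=\frac1{2J'^2}\sum_ub_{uk}^2 .
\end{equation}
Features that are not specified below are identically zero.

\begin{lemma}\label{lem:low1}
If an estimator satisfies \eqref{eq:loc} on $\mathcal P$, then $N\gamma\ge c\Psi(a,\log(K/(a\delta)))$. If it satisfies \eqref{eq:loc} on $\mathcal P_{\rm con}$, then $N\gamma\ge c\Psi(a,\log(1/\delta))$.
\end{lemma}
\begin{proof}
We use the second moment method with random signs \cite{IS,Baraud}. Take $M=\lfloor(K-1)/(2a)\rfloor$ in the first case and $M=1$ in the second. Let $\iota$ be uniform on $[2a]$ and let $\zeta_1,\dots,\zeta_M$ be uniform signs, all independent. Define
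\[
\phi_{1+2a(i-1)+j}=\zeta_i\mathbf 1\{\iota=j\},\qquad i\in[M],\ j\in[2a].
\]
The features are orthogonal, and the leverage is $1+2aM\le K$.

Under $P_0$, let $f_u=0$, so that $k^*=1$. Under $P_{i,\omega}$, where $\omega\in\{\pm1\}^{J'\times2a}$, let $f_u=h\omega_{u\iota}\zeta_i$ with $h^2=4J'\gamma\le1$. By \eqref{eq:drop}, each feature of block $i$ lowers the risk by $\gamma/a$. Hence $k^*=1+2ai$ and $\gamma_a=\gamma$. All these laws belong to $\mathcal P$, and they belong to $\mathcal P_{\rm con}$ if $M=1$.

Let $\Lambda$ be the likelihood ratio of the uniform mixture of the $P_{i,\omega}^N$ with respect to $P_0^N$. Under $P_0$, the product of two one-sample likelihood ratios has mean $1+\mathbf 1\{i=i'\}h^2\langle\omega,\omega'\rangle/(2aJ')$. With $X=Nh^2$, it follows that
\[
\E_0\Lambda^2\le1+\frac1M\cosh\Big(\frac X{2aJ'}\Big)^{2aJ'}\le1+\frac1M\exp\Big(\min\Big\{X,\frac{X^2}{4aJ'}\Big\}\Big).
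\]
The event $\{\hat k\ge1+a\}$ has probability at most $\delta$ under $P_0^N$ and at least $1-\delta$ under the mixture. Cauchy--Schwarz gives $(1-\delta)^2\le\delta\,\E_0\Lambda^2$. Since $\delta\le1/4$, the minimum above is at least $\ell_0=\log(5M/(16\delta))$. Therefore
\[
4J'N\gamma\ge\max\{\ell_0,2\sqrt{aJ'\ell_0}\},
\]
and so $N\gamma\ge\Psi(a,\ell_0)/8$. Finally, $\ell_0\ge c\log(4M/\delta)$ because $M/\delta\ge4$, and $K/a\le4M$ in the first case.
\end{proof}

\begin{lemma}
If an estimator satisfies \eqref{eq:loc} on $\mathcal P$, then $N\ge cK$. If it satisfies \eqref{eq:loc} on $\mathcal P_{\rm con}$, then $N\ge c\min\{K,a/(\nu\gamma)\}$.
\end{lemma}
\begin{proof}
We hide the signal in directions of small variance, in the spirit of \cite{KV}. In the first case put $\kappa=0$ and $d=K-1-2a\ge K/4$. In the second put $\kappa=1$ and $d=\min\{K-1-2a,\lfloor a/(8J'\gamma)\rfloor\}$. By Lemma \ref{lem:low1} we have $N\ge1$, so it suffices to show that $N\ge d-1$.

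Let $\zeta\in\{\pm1\}^d$ and $\zeta'\in\{\pm1\}^{2a}$ be independent and uniform. Let $O$ and $O'$ be orthogonal matrices of orders $d$ and $2a$ whose first columns have equal positive entries. Take the feature vector
\[
\big(1,\ O\zeta/\sqrt d,\ V\zeta+\eta O'\zeta'\big),
\]
where $V\in[-\frac1{2d},\frac1{2d}]^{2a\times d}$ and $0<\eta\le1/(2\sqrt{2a})$. Its entries lie in $[-1,1]$. Its orthonormalization is $(1,O\zeta,O'\zeta')$, so the leverage is $1+d+2a\le K$.

For $\omega\in\{0,1\}$ and $\beta^2=2J'\gamma/a$, set
\[
f_u=\beta\big(\kappa\sqrt d\,\zeta_1+\omega\sqrt{2a}\,\zeta'_1\big)=\beta\Big(\kappa\sum_j(O\zeta)_j+\omega\sum_j(O'\zeta')_j\Big).
\]
Each of the two terms is at most $1/2$ in absolute value. By \eqref{eq:drop}, every active feature lowers the risk by $\gamma/a$, so both laws are in the required class. The two values of $k^*$ are $1+\kappa d$ and $1+d+2a$. They differ by at least $2a$.

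Draw $V$ uniformly from its cube, and suppose that $N\le d-2$. A subspace of dimension $n$ contains at most $2^n$ sign vectors. So the $N$ sampled vectors $\zeta$ are linearly independent with probability at least $1-2^{N-d}\ge3/4$. Given such vectors, their $N$ images under $V$ have a joint density on $\R^{2aN}$. Translation is continuous in $L_1$, so the effect of the shifts $\eta O'\zeta'$ vanishes in total variation as $\eta\to0$. This holds simultaneously for the finitely many configurations of signs and labels.

The joint law of $\zeta$ and the label does not depend on $\omega$. Hence the two mixtures are at total variation distance at most $1/4+o(1)$ as $\eta\to0$. But \eqref{eq:loc} requires a distance of at least $1-2\delta\ge1/2$.
\end{proof}

Averaging the two lower bounds completes the proof of Theorem \ref{thm:minimax}. \qed

\section{Proof of Theorem \ref{thm:risks}}\label{app:risks}

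We construct $P_0,P_1\in\mathcal P_{\rm con}$ with different pruning points, such that the two laws of $(\hat R_1,\dots,\hat R_K)$ are at total variation distance at most $1/3$. The two error probabilities of any estimator based on this vector then sum to at least $2/3$.

\paragraph{The two laws.}
Use two classes, coded by a sign $z$, and let $d=K-2$. Let $\iota$ equal $0$ with probability $1/2$, and equal each $j\in[d]$ with probability $1/(2d)$. Let $\zeta$ be an independent uniform sign. Put
\[
\phi_1=1,\qquad\phi_{1+j}=\zeta\mathbf 1\{\iota=j\}\quad(j\in[d]),\qquad\E[z\mid\iota,\zeta]=\beta\zeta\mathbf 1\{\iota\ne0\},
\]
where $\beta^2=8d\gamma\le1/4$. Let $e=z-\E[z\mid\iota,\zeta]$, so that $|e|\le3/2$. Every $\G_k$ contains the constants, so each minimum risk is half the corresponding least-squares error for $z$. In particular, each of $\phi_2,\dots,\phi_{K-1}$ lowers the risk by $\beta^2/(4d)=2\gamma$.

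Let $d'$ be the number of distinct nonzero values of $\iota$ in the sample. Then $\frac12\min\{d,N/2\}\le\E d'\le N/2$. Put $h=\sqrt{3\gamma}$ and $\alpha=hN/\E d'$. It follows that
\[
2h\le\alpha\le C(c_0+K^{-1/2}).
\]
So $\alpha$ can be made as small as we wish by the choice of $c_0$ and $K_0$.

The last feature is $\phi_K=F/(2\sqrt K)$, with $F=\mu(\iota)e+\xi$. Here $\xi$ is an independent standard normal variable clipped at $\pm\sqrt K$. Under $P_0$, let $\mu=0$. Under $P_1$, let
\[
\mu(0)=2h-\alpha,\qquad\mu(j)=\alpha/(1-\beta^2)\quad(j\in[d]).
\]
Then $|\mu|\le4\alpha/3$. For small $\alpha$ and large $K$, we have $|F|\le\sqrt K+1$ and $\frac34\le\E F^2\le\frac32$.

The variable $F$ is orthogonal to the earlier features. The correlation $\E Fe$ equals $0$ under $P_0$ and $h$ under $P_1$. Thus $k^*=K-1$ under $P_0$. Under $P_1$ we have $k^*=K$, and the last decrement is $h^2/(2\E F^2)\in[\gamma,2\gamma]$. Both sequences of decrements are concave. The leverage is at most $1+2d+\frac43(\sqrt K+1)^2\le4K$, and $\|\epsilon\|\le(\frac32+\frac43h|F|)/\sqrt2\le2$. Hence both laws belong to $\mathcal P_{\rm con}$.

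\paragraph{Reduction to one statistic.}
Removing the clipping changes the law of each sample by at most $2Ne^{-K/2}$ in total variation. Since $N\le c_0K^2$, this is negligible for large $K$. From now on $\xi$ is Gaussian, and $z,e,F,\xi$ denote sample vectors in $\R^N$. Let $D=\mathrm{diag}(\mu(\iota_n))$, with $\mu$ taken from $P_1$. Then $F=\xi$ under $P_0$ and $F=De+\xi$ under $P_1$, and $\|De\|\le2\alpha\sqrt N$.

The collection $\mathcal T=(\iota_n,\zeta_n,z_n)_{n\le N}$ has the same law in both cases, and it determines $\hat R_1,\dots,\hat R_{K-1}$. Let $Q$ project onto the orthogonal complement of the first $K-1$ feature columns, so that $Qz=Qe$. When $Qe\ne0$, put $w=Qe/\|Qe\|$ and $Q'=Q-ww^\top$. Consider the event
\[
\mathcal E=\{\|Qe\|^2\ge N/4,\ \|Q'\xi\|^2\ge N/4\}.
\]
Let $n_0$ count the samples with $\iota_n=0$. The range of $Q$ contains all vectors that are supported on these samples and sum to zero. On these samples, $e$ consists of uniform signs. Thus $\|Qe\|^2\ge n_0-(\sum_{\iota_n=0}e_n)^2/n_0$, and $Q'$ has rank at least $n_0-2$. Since $n_0$ is binomial with parameters $N$ and $1/2$, we have $\PP[\mathcal E]\ge0.9$ for all $N\ge N_1$, where $N_1$ is an absolute constant.

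If $N<N_1$, the conditional laws of $F$ given $\mathcal T$ are within $\|De\|\le2\alpha\sqrt{N_1}$ in total variation, and we are done. Assume that $N\ge N_1$. On $\mathcal E$, almost surely,
\[
2N(\hat R_{K-1}-\hat R_K)=\frac{\langle Qe,F\rangle^2}{\|QF\|^2}=\|Qe\|^2\frac{Y^2}{1+Y^2},\qquad Y=\frac{\langle w,F\rangle}{\|Q'F\|}.
\]
Condition on $\mathcal T$ and $Q'\xi$. The variable $\langle w,\xi\rangle$ remains standard normal. So $Y$ has law $\mathcal N(0,\rho_0^{-2})$ under $P_0$ and $\mathcal N(\theta/\rho_1,\rho_1^{-2})$ under $P_1$, where
\[
\rho_0=\|Q'\xi\|,\qquad\rho_1=\|Q'(De+\xi)\|,\qquad\theta=\frac X{\|Qe\|},\qquad X=e^\top DQe .
\]
On $\mathcal E$, the total variation distance between these normal laws is at most
\begin{equation}\label{eq:tv}
|\theta|+C\,|\rho_1/\rho_0-1|\le2|X|/\sqrt N+C\alpha .
\end{equation}

\paragraph{The cancellation.}
It remains to bound $X$. Given $(\iota_n,\zeta_n)_n$, the $e_n$ are independent, centered and bounded. The conditional variance of $X$ is therefore at most $C\|DQ\|_F^2\le C\alpha^2N$. Its conditional mean is $\sum_nb_nQ_{nn}$, where $b_n=\alpha$ if $\iota_n\ne0$ and $b_n=2h-\alpha$ otherwise. Note that $|b_n|\le\alpha$.

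The matrix $I-Q$ is the sum of two projections. The first is the projection onto the columns of $\phi_2,\dots,\phi_{K-1}$, which has rank $d'$ and is supported on $\{n:\iota_n\ne0\}$. The second has rank at most one. Hence
\[
\Big|\sum_nb_nQ_{nn}-\Big(\sum_nb_n-\alpha d'\Big)\Big|\le\alpha .
\]
By the choice of $\alpha$, the variable $\sum_nb_n-\alpha d'$ has mean $Nh-\alpha\E d'=0$. Changing one sample changes it by at most $3\alpha$, so its variance is at most $C\alpha^2N$ by the Efron--Stein inequality. Altogether, $\E X^2\le C\alpha^2N$.

Now average \eqref{eq:tv} and restore the clipping. The laws of $(\hat R_1,\dots,\hat R_K)$ under $P_0$ and $P_1$ are at total variation distance at most $0.1+C\alpha+4Ne^{-K/2}$. This is at most $1/3$ when $c_0$ is small and $K_0$ is large. \qed

\end{document}
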